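# Content-Style Identifiability from Unaligned Domains: A Short Proof under Unknown Latent Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Separating content from style without paired samples is a basic problem in multi-domain learning. The main theorem of Shrestha & Fu (2025) states that latent distribution matching with a sparsity objective identifies both components, even when their dimensions are unknown. We prove this theorem, exactly as stated, in a few lines. The proof shows that the theorem holds vacuously: every model it covers has a checkerboard-shaped event that violates its domain variability assumption. Discarding null sets does not help. For smooth models with at least two content dimensions, neither does any other assumption on the distributions, since a solution that separates the components can be twisted into one that does not. We therefore also give a short proof of a version with satisfiable hypotheses. It identifies the style and its dimension through a single rank inequality. It yields the full original conclusion when variability is required only of events defined by the learned content.

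## 1 Introduction

Data from several sources often share a *content* and differ in *style*. Photographs and sketches of animals, for instance, show the same range of poses with different textures. Translating between such domains requires an encoder that separates the two factors.

With samples paired by content, identifiability is well studied (von Kügelgen et al., 2021). For *unaligned* samples, Kong et al. (2022) introduced a domain variability assumption and combined it with component-wise independence. Shrestha & Fu (2025) kept the variability assumption, weakened independence to the block level, and removed the need to know the latent dimensions. Their main result (their Theorem 3.4) is the subject of this paper.

**Challenges.** The only proof of that theorem known to us is the original one. It passes through a decomposition of preimage sets, a local monotonicity argument, covering dimension, and the data processing inequality. Its style step also has a gap, because a variable that is statistically independent of the content need not be a function of the style. Finally, it leaves open which models satisfy the variability assumption.

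**Contributions.** We address these points as follows.

*(i) A Short Proof at Full Strength:* We prove the theorem with no added hypothesis by computing the probability of one event. The computation shows that no model satisfies the theorem's hypotheses.

*(ii) An Obstruction to Rewording:* We show that, for smooth models with at least two content dimensions, no other condition on the model can take the place of domain variability.

*(iii) Identifiability under Satisfiable Conditions:* We prove a dimension-agnostic result that applies, for example, to Gaussian styles. Its proof needs neither dimension theory nor information theory.

**Notation.** We write $[N]=\{1,\dots,N\}$. The push forward of a measure $\mathbb P$ by $h$ is $h_\#\mathbb P$, and $\|y\|_0$ counts the nonzero entries of $y$. The Jacobian of $v(c,s)$ is $Jv=[J_cv\;\;J_sv]$. The first coordinates of $c$ and $s$ are $c_1$ and $s_1$.

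## 2 Background

**The Content-Style Model.** A sample from domain $n\in[N]$ is

$$x^{(n)}=g(c,s^{(n)}),\qquad c\sim\mathbb P_c,\quad s^{(n)}\sim\mathbb P_{s^{(n)}}. \tag{1}$$

The content and styles have open supports $\mathcal C\subseteq\mathbb R^{d_C}$ and $\mathcal S^{(n)}\subseteq\mathbb R^{d_S}$, where $d_C,d_S\ge1$. Put $\mathcal S=\bigcup_n\mathcal S^{(n)}$ and $\mathcal Z=\mathcal C\times\mathcal S$. The map $g:\mathcal Z\to\mathcal X$ is a differentiable bijection onto the data space. We denote the law of $z^{(n)}=(c,s^{(n)})$ by $\mathbb P_n$. A *cylinder* is a set $\mathcal B\times\mathcal S$ with $\mathcal B\subseteq\mathcal C$.

**Latent Distribution Matching.** Given user-chosen dimensions $\widehat d_C$ and $\widehat d_S$, Shrestha & Fu (2025) seek an encoder $f=(f_C,f_S):\mathcal X\to\mathbb R^{\widehat d_C}\times\mathbb R^{\widehat d_S}$ that solves

$$
\begin{aligned}
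\underset{f\text{ injective}}{\text{minimize}}\quad&\sum_{n=1}^N\mathbb E\,\|f_S(x^{(n)})\|_0\\
\text{subject to}\quad&f_C(x^{(n)})\text{ has the same law for all }n,\\
&f_C(x^{(n)})\text{ and }f_S(x^{(n)})\text{ are independent for each }n.
\end{aligned}\tag{2}
$$

**Content-Style Identifiability.** The desired conclusion for a solution $\widehat f$ is that

$$\widehat f(g(c,s))=(\gamma(c),\delta(s))\ \text{ on }\mathcal Z,\quad\text{for some injective }\gamma\text{ and }\delta. \tag{3}$$

## 3 Main Result

The following two assumptions are those of Shrestha & Fu (2025), with the same numbering.

**Assumption 3.1 (Block Independence).** The joint density of $c,s^{(1)},\dots,s^{(N)}$ is the product of their densities $p_c,p_1,\dots,p_N$.

**Assumption 3.2 (Domain Variability).** If a measurable set $\mathcal A\subseteq\mathcal Z$ has positive probability in every domain and is not a cylinder, then $\mathbb P_i[\mathcal A]\ne\mathbb P_j[\mathcal A]$ for some $i,j\in[N]$.

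### 3.1 Warm Up: An Event with the Same Probability in Every Domain

A fair random sign stays fair when multiplied by an independent sign. We take the first sign from the content and the second from the style.

**Proposition 3.3 (Checkerboard).** *Under (1) and Assumption 3.1, let $m$ be a median of $c_1$, and let $t$ be the first coordinate of any point of $\mathcal S$. Then the open set*

$$\mathcal A=\{(c,s)\in\mathcal Z:\ (c_1-m)(s_1-t)>0\}$$

*has probability $1/2$ in every domain and is not a cylinder.*

*Proof.* The variables $c_1$ and $s_1^{(n)}$ are independent and have densities, so

$$\mathbb P_n[\mathcal A]=\tfrac12\Pr[s^{(n)}_1>t]+\tfrac12\Pr[s^{(n)}_1<t]=\tfrac12 .$$

Choose $c\in\mathcal C$ with $c_1>m$. Since $\mathcal S$ is open, it contains points $s,s'$ with $s_1>t>s'_1$. Then $(c,s)\in\mathcal A$ and $(c,s')\notin\mathcal A$, so $\mathcal A$ is not a cylinder. ∎

### 3.2 The Theorem under Unknown Dimensions

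**Theorem 3.4 (Shrestha & Fu, 2025, Theorem 3.4).** *Under (1) and Assumptions 3.1 and 3.2, let $\widehat f$ be a differentiable solution of Problem (2). Suppose that (a) $\widehat d_C\ge d_C$ and $\widehat d_S\ge d_S$, and (b) the density of each $z^{(n)}$ is positive and finite on $\mathcal Z$. Then (3) holds.*

*Proof.* The set in Proposition 3.3 violates Assumption 3.2. Hence no model satisfies the hypotheses, and the implication holds. ∎

The same argument proves the known-dimension result of Shrestha & Fu (2025, Theorem 3.3), which also rests on Assumptions 3.1 and 3.2.

**Remark 3.5.** Read literally, Assumption 3.2 also fails for $\mathcal Z$ with one point removed. That failure could be cured by ignoring null sets, but the checkerboard cannot. To see this, let $\mathcal E=\{c\in\mathcal C:c_1>m\}$. Each of the events $\{s_1>t\}$ and $\{s_1<t\}$ has positive probability in some domain. If $\mathcal A$ agreed with $\mathcal B\times\mathcal S$ almost surely in every domain, the first event would force $\mathbb P_c[\mathcal E\setminus\mathcal B]=0$ and the second $\mathbb P_c[\mathcal E\cap\mathcal B]=0$. But $\mathbb P_c[\mathcal E]=1/2$. Our proof therefore still applies if variability is required only of open sets that are not cylinders even up to null sets.

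## 4 Beyond Domain Variability: Satisfiable Conditions

The proof of Theorem 3.4 is complete. This section determines how much of its intended message survives without Assumption 3.2.

### 4.1 Why Rewording Does Not Suffice

One might hope to replace Assumption 3.2 by a better description of diverse styles. The next result rules this out for ordinary smooth models.

**Proposition 4.1 (Style-Dependent Twists).** *Under (1) and Assumption 3.1, suppose that $d_C\ge2$, that $g^{-1}$ is differentiable, and that $p_c$ is positive and $C^1$ on some nonempty open subset of $\mathcal C$. If Problem (2) has a differentiable solution, then it has a differentiable solution that violates (3).*

The proof is in Appendix B. For standard Gaussian content, one simply rotates $c$ by an angle that depends on $s$. The number of domains and the style distributions play no role.

One might instead require variability only of the events defined by the learned content, which is how the original proof uses it. This controls the content but not the style. In Example D.1, all these events are cylinders and the learned style is independent of $c$, yet it is not a function of $s$.

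### 4.2 Identifiability through a Rank Inequality

To control the style, we ask that the likelihood ratios between domains distinguish different styles.

**Assumption 4.2 (Style Separation).** The map $r(s)=\big(p_n(s)/p_1(s)\big)_{n\in[N]}$ is injective on $\mathcal S$.

For example, let $s^{(n)}\sim\mathcal N(m_n,I)$. Then $\log r_n(s)=(m_n-m_1)^\top s+\text{const}$, so the assumption holds whenever the vectors $m_n-m_1$ span $\mathbb R^{d_S}$.

The objective in (2) counts dimensions only if the encoders have some regularity, since a Borel injection can pack the whole style into one coordinate. We call $f$ *regular* if $h=f\circ g$ is differentiable and has a differentiable decoder. This means a differentiable map $k:\mathcal W\to\mathcal Z$, defined on an open set $\mathcal W\supseteq h(\mathcal Z)$, with $k\circ h=\mathrm{id}$.

**Theorem 4.3 (Identifiability under Style Separation).** *Assume (1), Assumptions 3.1 and 4.2, and conditions (a) and (b) of Theorem 3.4. Let $\mathcal C$ be connected, and solve Problem (2) over regular encoders.*

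*(i) The optimal value is $Nd_S$, and it is attained.*

*(ii) Every solution satisfies $\widehat f(g(c,s))=(\gamma_s(c),\delta(s))$, where $\delta$ and every $\gamma_s$ are injective.*

*(iii) If the requirement in Assumption 3.2 holds for the sets $\{z:\widehat f_C(g(z))\in\mathcal U\}$, with $\mathcal U$ an open ball, then (3) holds.*

The proof is in Appendix C. Its core is the following inequality for the learned style $v=f_S\circ g$ of any feasible regular encoder:

$$\|v\|_0\ \ge\ \operatorname{rank}Jv\ \ge\ d_S+\operatorname{rank}J_cv\qquad\text{almost everywhere on }\mathcal Z. \tag{4}$$

Thus each content direction that leaks into the style costs one more nonzero coordinate.

Parts (i) and (ii) do not use domain variability. The condition in (iii) concerns the learned encoder, and it holds exactly when the learned content ignores $s$. By Proposition 4.1, which also holds over regular encoders, some condition on the encoder is unavoidable here. Appendix D shows that neither style separation nor connectedness can simply be dropped.

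## 5 Related Works

**Unaligned Content-Style Learning.** The formulation (2) and the statement of Theorem 3.4 are due to Shrestha & Fu (2025). So is the comparison with a zero-padded true encoder, which we use in Step 3 of Appendix C. The variability assumption, and the cylinder argument that we shorten in Step 4, come from Kong et al. (2022). Versions of the assumption appear in Li et al. (2023) and in Timilsina et al. (2026), who replace statistical independence by a Jacobian orthogonality condition. We know of no earlier observation that Assumptions 3.1 and 3.2 are incompatible.

**Ancillary Events and Spurious Solutions.** An event with the same probability in all domains is *ancillary*, and the multiplicity of ancillary statistics is a classical theme (Basu, 1959). Masking one sign by a fair sign is the principle of the one-time pad (Shannon, 1949). Proposition 4.1 adapts the measure-preserving maps of Hyvärinen & Pajunen (1999). Rotating one latent block by an angle that depends on another is also a known obstruction in causal representation learning (Brehmer et al., 2022).

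**Identification from Likelihood Ratios.** Comparing densities across domains to cancel a shared factor is standard in nonlinear ICA (Hyvärinen & Morioka, 2016) and in nonlinear subspace estimation (Sasaki & Takenouchi, 2021). The closest result to Theorem 4.3 is Theorem 1 of Li et al. (2023). It recovers the changing variables from $d_S+1$ domains, with known dimensions and smooth, component-wise independent densities. Step 1 of our proof is a form of their cancellation that does not differentiate the densities. Inequality (4) then handles the unknown dimensions.

## 6 Conclusion

We proved the dimension-agnostic identifiability theorem of Shrestha & Fu (2025) with one probability computation, which shows that its hypotheses cannot be met. Under satisfiable hypotheses, their sparsity objective does identify the style and its dimension. The content is then determined up to a style-dependent injection, and this ambiguity cannot in general be removed by assumptions on the distributions.

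**Limitations.** Because Theorem 3.4 is vacuous, it gives no guarantee for any particular model. Theorem 4.3 does, but it adds style separation, connectedness and a differentiable decoder. All results concern exact solutions at the population level, and they do not address the experiments of Shrestha & Fu (2025).

---

# Supplementary Material

The appendices support Section 4 only.

## A Preliminaries

We use two standard facts about a differentiable function $\phi:\mathcal Z\to\mathbb R$.

**Fact 1.** *The gradient of $\phi$ vanishes almost everywhere on $\{\phi=0\}$.*

On each line parallel to the $j$th axis, the Borel set $\{\phi=0,\ \partial_j\phi\neq0\}$ consists of isolated points, so it is countable there. By Fubini's theorem, the set is null.

**Fact 2.** *If $\mathcal C$ is connected and $\nabla_c\phi=0$ almost everywhere, then $\phi$ does not depend on $c$.*

A function that is differentiable everywhere on a compact interval, with integrable derivative, is the integral of that derivative (Rudin, 1987, Theorem 7.21). In any closed box inside $\mathcal Z$, Fubini's theorem thus shows that $\phi$ is constant on almost every segment parallel to a content axis. By continuity, it is constant on all such segments. Hence $\phi(\cdot,s)$ is locally constant, and so it is constant on $\mathcal C$.

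## B Proof of Proposition 4.1

**Proof Outline.** We flatten the content density on a small box and rotate inside it by a style-dependent angle. This changes none of the distributions in Problem (2).

*Proof.* **Step 1: A twist that preserves every domain.** Let $\mathcal Q\subseteq\mathcal C$ be an open box, centered at $c^0$, on which $p_c$ is positive and $C^1$. On $\mathcal Q$, define

$$\Phi(c)=\Big(\int_{c^0_1}^{c_1}p_c(\tau,c_2,\dots,c_{d_C})\,d\tau,\ \ c_2-c_2^0,\ \dots,\ c_{d_C}-c^0_{d_C}\Big).$$

This map is injective and $C^1$, with Jacobian determinant $p_c$. It is therefore a diffeomorphism onto a neighborhood of $0$, and it carries $\mathbb P_c|_{\mathcal Q}$ to Lebesgue measure there.

Choose $\epsilon>0$ such that $\Phi(\mathcal Q)$ contains the closed ball $\{\|y\|\le\epsilon\}$. Choose a smooth $\beta:\mathbb R\to\mathbb R$ that equals $1$ near $0$ and vanishes on $[\epsilon^2,\infty)$. Let $R_s(y)$ rotate the first two coordinates of $y$ by the angle $s_1\beta(\|y\|^2)$. The map $R_s$ rotates each sphere about $0$, so it preserves Lebesgue measure. It is the identity outside the ball, and the opposite angle gives its inverse.

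Put $T_s=\Phi^{-1}\circ R_s\circ\Phi$ on $\mathcal Q$, and $T_s=\mathrm{id}$ on $\mathcal C\setminus\mathcal Q$. Each $T_s$ preserves $\mathbb P_c$. By Assumption 3.1, the diffeomorphism $\Theta(c,s)=(T_s(c),s)$ preserves every $\mathbb P_n$.

**Step 2: Twisting a solution.** Let $\widehat f$ be a differentiable solution. If it violates (3), we are done. Otherwise, set

$$\widetilde f=\widehat f\circ g\circ\Theta\circ g^{-1}.$$

This encoder is injective and differentiable. In each domain, its output has the same law as that of $\widehat f$, so it is also a solution. Its content output is $\gamma(T_s(c))$. At $c=\Phi^{-1}(\eta,0,\dots,0)$, with $\eta>0$ small, this output varies with $s$, because $\mathcal S$ is open and $\gamma$ is injective. Hence $\widetilde f$ violates (3). ∎

If $\widehat f$ is regular with decoder $k$, then $\widetilde f$ is regular with decoder $\Theta^{-1}\circ k$. The proposition therefore also holds over regular encoders.

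## C Proof of Theorem 4.3

**Proof Outline.** Likelihood ratios show that the decoded style is unchanged when the learned content is swapped. Differentiating this identity gives (4). Optimality then forces $J_cv=0$.

*Proof.* Let $f$ be feasible and regular. Write $h=f\circ g=(u,v)$, and let $\sigma:\mathcal W\to\mathcal S$ be the style part of the decoder, so that $\sigma(h(c,s))=s$. The constraints say that $h_\#\mathbb P_n=\mu\otimes\nu_n$, with $\mu$ the same for all $n$. By condition (b), each $\mathbb P_n$ has the same null sets as Lebesgue measure on $\mathcal Z$.

### C.1 Style Identification

**Step 1: Swapping the learned content.** We claim that, for all $z=(c,s)$ and $z'$ in $\mathcal Z$,

$$\sigma(u(z'),v(z))=s\qquad\text{whenever }(u(z'),v(z))\in\mathcal W. \tag{5}$$

Since $d\mathbb P_n/d\mathbb P_1=r_n(s)=r_n(\sigma(h(z)))$, the density of $\mu\otimes\nu_n$ with respect to $\mu\otimes\nu_1$ is $r_n(\sigma(a,b))$. This density also equals $(d\nu_n/d\nu_1)(b)$ almost everywhere, and the latter does not involve $a$. As $r$ is injective, the set

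$$\mathcal O=\{(a,a',b):\ (a,b),(a',b)\in\mathcal W,\ \ \sigma(a,b)\ne\sigma(a',b)\}$$

is null for $\mu\otimes\mu\otimes\nu_1$. It is also open, so it misses the support of that measure.

By continuity and condition (b), every value of $u$ lies in the support of $\mu$, and every value of $v$ lies in the support of $\nu_1$. Hence $(u(z),u(z'),v(z))\notin\mathcal O$, which proves (5).

**Step 2: The rank inequality.** Fix $z'$. Identity (5) holds for all $z$ near $z'$. Differentiating it in $z$ at $z'$ gives

$$L\,J_cv(z')=0,\qquad L\,J_sv(z')=I_{d_S},$$

where $L$ is the Jacobian of $\sigma$ in its second argument at $h(z')$. Thus $L$ maps the column space of $Jv$ onto $\mathbb R^{d_S}$ and annihilates the column space of $J_cv$. By rank–nullity,

$$\operatorname{rank}Jv\ge d_S+\operatorname{rank}J_cv .$$

By Fact 1, at almost every point, each zero entry of $v$ gives a zero row of $Jv$. So $\|v\|_0\ge\operatorname{rank}Jv$ almost everywhere, and (4) follows.

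**Step 3: Optimality.** By (4), the objective is at least $Nd_S$. The encoder with $h(c,s)=((c,0),(s,0))$ is feasible and attains this value. It is regular, with a coordinate projection as decoder. This proves (i).

Now let $f$ be a solution. Then (4) forces $J_cv=0$ almost everywhere, and Fact 2 gives $v(c,s)=\delta(s)$. If $v(z)=v(z')$ with $z'=(c',s')$, then (5) gives $s=\sigma(h(z'))=s'$. Hence $\delta$ is injective.

### C.2 Content Identification

**Step 4: Injectivity and cylinders.** Since $h(c,s)=(u(c,s),\delta(s))$ is injective, so is each $\gamma_s=u(\cdot,s)$. This proves (ii).

For (iii), fix $(c,s)$ and let $\mathcal U$ be any open ball centered at $u(c,s)$. The set $u^{-1}(\mathcal U)$ has the same probability $\mu[\mathcal U]>0$ in all domains. By hypothesis it is a cylinder, so it contains $(c,s')$ for every $s'\in\mathcal S$. Shrinking $\mathcal U$ gives $u(c,s')=u(c,s)$. Thus $\gamma_s$ does not depend on $s$, and (3) holds. ∎

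## D Examples

In both examples, $g$ is the identity and the dimensions are specified exactly. The learned content depends only on $c$, so the condition in Theorem 4.3(iii) holds.

**Example D.1 (Without Style Separation).** Let $c\sim\mathcal N(0,1)$ and $s^{(n)}\sim\mathcal N(0,nI_2)$. Put $f(c,s)=(c,R(c)s)$, where $R(c)$ is the planar rotation by angle $c$. This diffeomorphism preserves every $\mathbb P_n$, so it is feasible.

Every regular encoder here has an invertible Jacobian, and hence objective value $2N$ by Fact 1. So $f$ is optimal among regular encoders. Its learned style $R(c)s^{(n)}$ is independent of $c$ in every domain, but it is not a function of $s^{(n)}$. This also refutes the inference from zero mutual information to functional independence in Shrestha & Fu (2025, Appendix C.2).

**Example D.2 (Without Connectedness).** Let $c$ be uniform on $(0,1)\cup(2,3)$. Take $N=2$, with $p_1(s)=1$ and $p_2(s)=2s$ on $\mathcal S=(0,1)$, so that Assumption 4.2 holds. Put

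$$f(c,s)=\begin{cases}(c,\ s),&c<1,\\(c-2,\ s+2),&c>2.\end{cases}$$

This encoder is a diffeomorphism onto an open set, so it is regular. Its learned content is uniform on $(0,1)$ and independent of the pair $(\mathbf 1_{\{c>2\}},s^{(n)})$, so it is feasible. Its objective value is $Nd_S$, which is optimal by (4), since Steps 1 and 2 do not use connectedness. Yet its content map is two-to-one, and its learned style depends on $c$.
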